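\documentclass[pra,aps,10pt,onecolumn,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Simulating boson sampling with conditional instantaneous quantum polynomial-time Born machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conditional instantaneous quantum polynomial-time (IQP) Born machines apply one shared layer of commuting gates to condition-dependent input states. It was left open which families they can generate from a given encoder, and which encoders keep sampling hard. We construct one encoder and one polynomial-time classical readout with which a two-body IQP unitary reproduces photon counting behind any lossless interferometer on $d$ modes. The simulation holds for all inputs with at most $k$ photons at once, has total variation error $\epsilon$, and uses $\operatorname{poly}(d,k,1/\epsilon)$ qubits. Only the gate angles depend on the interferometer. For Fock inputs and matrix product inputs of polynomial bond dimension, the encoder supports efficient classical sampling and amplitude ratios. With one photon, $O(d^2\log^3(d/\epsilon))$ qubits implement every basis measurement on a $d$-dimensional feature state. We also show that ordinary two-body IQP circuits on $4d$ qubits, with classically randomized angles and no encoder, reproduce scattershot boson sampling at squeezing parameter $\mu$ with error at most $6d\mu^4$. Hence, under the two permanent conjectures of Aaronson and Arkhipov, two-body IQP circuits have no efficient classical sampler with inverse-polynomial error unless the polynomial hierarchy collapses.
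\end{abstract}
\maketitle

\section{Introduction}

A Born machine generates data by measuring a parameterized quantum state. For some architectures, the moments of the output can be estimated classically even though sampling appears to be hard, so that a quantum device is needed only after training. Two leading examples are instantaneous quantum polynomial-time (IQP) circuits \cite{shepherd,bjs,recio} and boson samplers \cite{aa,bsbm}. They have been developed separately, and their hardness rests on separate conjectures. Approximate IQP sampling is tied to Ising partition functions or gaps of cubic polynomials \cite{bms}, whereas approximate boson sampling is tied to permanents of Gaussian matrices \cite{aa}.

Ball\'o-Gimbernat \textit{et al.} extended IQP Born machines to conditional generation by placing the condition in the input state \cite{source}. The model remains classically trainable whenever the input, written in the $X$ basis, admits sampling and amplitude ratios \cite{nest,havlicek}. They showed that such inputs reach families which no fixed input on the same qubits reaches. In that proof, however, the encoder contains the target and cancels the IQP unitary, so the power of the trainable part remains undetermined. One might expect it to be small, since IQP unitaries commute with one another and preserve the $X$-basis distribution. The authors ask which families tractable encoders can represent, and which encoders preserve sampling hardness.

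Existing universality results concern a single distribution. Kurkin \textit{et al.} obtain it for IQP circuits with hidden qubits and exponentially many gates \cite{hidden}, and for boson samplers with exponentially many modes and a fixed classical readout \cite{bsbm}. Existing qubit simulations of optics use noncommuting gates. Peropadre \textit{et al.} map dilute boson sampling to an $XY$ spin model \cite{peropadre}, and Oh simulates boson sampling with Clifford$+T$ circuits of logarithmic depth \cite{oh}. Nehoran \textit{et al.} implement an arbitrary unitary on one oscillator excitation with a constant number of alternating phase and Fourier layers \cite{nsy}. For commuting Ising dynamics, permanents appear in the leading short-time amplitudes. Fefferman \textit{et al.} used this to prove hardness of exact sampling \cite{ffg}, and Park \textit{et al.} studied the average case \cite{park}. We know of no earlier simulation of boson sampling by IQP circuits in total variation distance (TVD).

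In this work, we give two such simulations. The first uses input conditioning (Sec.~\ref{sec:encoder}, Theorem~\ref{thm:main}). We fix an encoder and a nonlinear classical readout in advance, given only the number of modes, a bound on the number of photons, and the accuracy. Every lossless interferometer then corresponds to a choice of angles in a two-body IQP unitary of polynomial size, and the same angles work for all inputs. For Fock and matrix product inputs, the encoder is tractable in the sense of Ref.~\cite{source}. Conditional IQP Born machines with a readout therefore contain boson-sampling Born machines, to any inverse-polynomial accuracy. The one-photon case shows that a shared IQP unitary can perform every measurement on a feature state, at a cost polynomial in its dimension and in the number of outcomes (Corollary~\ref{cor:povm}).

The second simulation needs no encoder (Sec.~\ref{sec:scatter}, Theorem~\ref{thm:scatter}). An ordinary two-body IQP circuit with randomized angles samples the joint distribution of a random optical input and the resulting output, provided that the photons are dilute. This is scattershot boson sampling \cite{lund}. It follows that the conjectures behind the hardness of boson sampling also imply the hardness of approximate IQP sampling (Corollary~\ref{cor:hard}).

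\section{Conditional IQP Born machines and linear optics}

\subsection{Models with a classical readout}

We use the notation of Ref.~\cite{source}. On input $\ket\phi$, an $n$-qubit machine produces the string $x$ with probability
\begin{equation}
 q_{\boldsymbol\theta}(x\mid\phi)=\bigl|\bra{x}H^{\otimes n}D(\boldsymbol\theta)H^{\otimes n}\ket\phi\bigr|^2,
 \qquad
 D(\boldsymbol\theta)=\exp\Bigl(i\sum_{g\in\mathcal G}\theta_g\,g\Bigr),
\end{equation}
where $\mathcal G$ is a set of Pauli-$Z$ strings. The machine is \emph{two-body} if these have weight at most two. The \emph{reference state} is $\ket\psi=H^{\otimes n}\ket\phi$. Its \emph{sampling-and-ratio interface} consists of drawing $z\sim|\psi(z)|^2$ and evaluating $\psi(z')/\psi(z)$. As in Ref.~\cite{bsbm}, we allow a fixed classical function $\Gamma$, the \emph{readout}, and call the law of $\Gamma(x)$ the \emph{decoded distribution}. The readout receives only $x$. Classical running times count arithmetic operations and evaluations of elementary functions.

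Let $\mathcal H_{d,k}$ be the space of at most $k$ photons in $d$ modes. An interferometer $U\in\mathrm U(d)$ acts on it by the unitary $\hat U$ that substitutes $\hat a_j^\dagger\mapsto\sum_iU_{ij}\hat a_i^\dagger$. On input $\ket v$, photon counting gives $t\in\mathbb N^d$ with probability
\begin{equation}
 p_U(t\mid v)=|\bra t\hat U\ket v|^2 .
\end{equation}

\subsection{Interferometers as rotations}
\label{sec:rotations}

Both simulations start from the position representation, in which $m$ oscillators, which we call \emph{real modes}, have state space $L^2(\mathbb R^m)$. An orthogonal change of variables fixes the vacuum and transforms the creation operators as it transforms the coordinates. The parity of the photon number in a real mode is the eigenvalue of the reflection of its coordinate.

To include complex $U$, we combine two real modes into a coordinate $\alpha=\xi_1+i\xi_2$, with circular creation operators
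\begin{equation}
 \hat a^\dagger=\frac{\hat c_1^\dagger+i\hat c_2^\dagger}{\sqrt2},\qquad
 \hat b^\dagger=\frac{\hat c_1^\dagger-i\hat c_2^\dagger}{\sqrt2},
\end{equation}
where $\hat c_1^\dagger,\hat c_2^\dagger$ belong to the real modes. For $\alpha\in\mathbb C^d$, let $h_{p,q}(\alpha)$ be the Fock state with counts $p\in\mathbb N^d$ in the $a$ modes and $q\in\mathbb N^d$ in the $b$ modes. The operators $\hat a_j^\dagger$ and $\hat b_j^\dagger$ transform as $\alpha_j$ and $\bar\alpha_j$. Thus $F(\alpha)\mapsto F(U^T\alpha)$ applies $U$ to the $a$ modes and $\bar U$ to the $b$ modes. In particular, $\alpha_j\mapsto i\alpha_j$ multiplies $h_{p,q}$ by $i^{p_j-q_j}$.

Parities determine photon numbers once each mode is spread over many real modes. For $r\geq1$ and $m=2dr$, define an isometry $J:\mathcal H_{d,k}\to L^2(\mathbb R^m)$ by
\begin{equation}
 \hat a_j^\dagger\mapsto\frac1{\sqrt{2r}}\sum_{l=1}^r\bigl(\hat c_{j,l,1}^\dagger+i\hat c_{j,l,2}^\dagger\bigr).
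 \label{eq:J}
\end{equation}
Let $O$ be the real orthogonal matrix for which $O^T$ acts as $U^T$ on each of the $r$ copies of $\mathbb C^d$. Then
\begin{equation}
 (J\hat Uv)(\xi)=(Jv)(O^T\xi).
 \label{eq:covariance}
\end{equation}
For a mask $a\in\{0,1\}^m$, the joint parity of the output modes in $a$ therefore acts on the input wave function as $F\mapsto F\circ R_a$, where
\begin{equation}
 R_a=I-2O^T\operatorname{diag}(a)\,O.
 \label{eq:reflection}
\end{equation}
To simulate the interferometer, it suffices to measure these commuting reflections.

\section{A fixed encoder for all interferometers}
\label{sec:encoder}

\begin{theorem}
\label{thm:main}
Let $d,k\geq1$, $0<\epsilon\leq1/2$, and $r=\max\{1,\lceil k(k-1)/\epsilon\rceil\}$. There are a linear map $E$ from $\mathcal H_{d,k}$ into
\begin{equation}
 n=O\bigl(d^2r^2\log^3(dk/\epsilon)\bigr)
\end{equation}
qubits, a two-body generator set $\mathcal G$, and a readout $\Gamma$, all depending only on $(d,k,\epsilon)$, with the following properties. Every unit vector $v$ has $|\|Ev\|-1|\leq\epsilon$, and we encode it as $Ev/\|Ev\|$.

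(i) For every $U\in\mathrm U(d)$ there are angles $\boldsymbol\theta(U)$ such that, for every unit vector $v\in\mathcal H_{d,k}$, the decoded distribution is within TVD $\epsilon$ of $p_U(\cdot\mid v)$. The angles and the readout are computable in time $\operatorname{poly}(d,k,1/\epsilon)$.

(ii) Suppose that $v$ is given as a matrix product state over the modes, with bond dimension $\chi$. Then the sampling-and-ratio interface and the quantum preparation of the encoded input have cost $\operatorname{poly}(d,k,\chi,1/\epsilon)$. At the same cost, every parity moment $\E(-1)^{a\cdot t}$ of the decoded output $t$ at $\boldsymbol\theta(U)$ can be estimated classically to error $\epsilon$ with probability at least $2/3$.

(iii) With $O(n^2)$ qubits instead of $n$, the same statements hold with only one-body generators.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:main}. Part (ii) covers all Fock states, with $\chi=1$, and all one-photon states, with $\chi=2$. Its moments determine the maximum mean discrepancy used to train boson-sampling Born machines \cite[Lemma~1]{bsbm}. In part (iii), the whole dependence on the interferometer lies in one layer of single-qubit rotations.

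The final Hadamard layer of an IQP circuit measures bit flips, whereas we need to measure reflections about arbitrary hyperplanes. A discretized reflection exchanges strings in pairs, and on each pair it is a bit flip, with a mask that depends on the pair. Two difficulties remain. The mask of one reflection must not change when another reflection is applied, and the circuit must find the mask without distinguishing the two strings of the pair. The encoder resolves the first difficulty and the diagonal layer the second.

\subsection{The encoder}
\label{sec:code}

Let $m=2dr$, let $K$ be a power of two fixed in Appendix~\ref{app:main}, and put $M=K^6=2^L$. The \emph{data qubits} store, in binary,
\begin{equation}
 z=(\beta_1,\dots,\beta_m,T),\qquad \beta_i\in\mathbb Z_M^m,\quad T\in\{0,\dots,M-1\}^m.
\end{equation}
Let $\zeta$ be the representative of $\sum_i\beta_i$ in $[-M/2,M/2)^m$, and let $\xi(z)=\zeta/K^3$. We assign to a wave function $F$ the vector with amplitudes
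\begin{equation}
 \psi_F(z)=M^{-m^2/2}K^{-3m/2}\,F\bigl(\xi(z)\bigr).
 \label{eq:psi}
\end{equation}
The position is thus split into $m$ additive shares, one for each reflection, and $T$ is in uniform superposition. The encoder is
\begin{equation}
 Ev=H^{\otimes n}\bigl(\ket{\psi_{Jv}}\otimes\ket{+\cdots+}\bigr),
\end{equation}
where the additional qubits are described next. Discretized oscillator states, and the use of their reflection parity to detect an excitation, also appear in Ref.~\cite{nsy}.

\subsection{The diagonal layer and the readout}
\label{sec:layer}

Given $U$, choose an integer matrix $A$ whose entries are within one of those of $K^2O$, and denote its rows by $A_i$. Define
\begin{equation}
 u_i=\lfloor T_i/K^4\rfloor,\qquad
 y_i=\beta_i-u_iA_i \bmod M,\qquad
 \lambda=T+A\sum_iy_i \bmod M.
 \label{eq:labels}
\end{equation}
The map $z\mapsto(y,\lambda)$ is a bijection, since we can recover first $T$ and then the shares. Let $\tau_a$ be the permutation of the data strings that replaces $\lambda_i$ by $-\lambda_i$ whenever $a_i=1$ and fixes the other coordinates of $(y,\lambda)$. For most strings, $\lambda/K^5$ approximates $O\xi$ and $\tau_a$ acts on $\xi$ approximately as $R_a$ (Appendix~\ref{app:reflect}).

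At fixed $y$, the block $(\beta_i,T_i)$ depends only on $\lambda_i$. Negating $\lambda_i$ therefore flips a mask $b_i$ that is supported on this block and is determined by $A$, $y$, and the unordered pair $\{\pm\lambda_i\}$. Hence, exactly,
\begin{equation}
 \tau_az=z\oplus\bigoplus_{i:a_i=1}b_i .
 \label{eq:masks}
\end{equation}

We obtain these masks by measuring $2m^2+m$ \emph{labels}: each coordinate of each $y_i$, the same coordinate plus one, and each $\lambda_i$. Since $u_i$ consists of the leading bits of $T_i$, every label is congruent modulo $M$ to an integer affine function $\ell(z)$ of the data bits. Let $\mathcal N$ consist of the numbers $2^b$ and $2^b+2^{b'}$ with $0\leq b,b'<L$. For every label and every $\omega\in\mathcal N$, we add $4L$ \emph{pointer qubits} and apply to each the gate
\begin{equation}
 \exp\bigl(i\pi\omega\,\ell(z)\,Z_{\mathrm{pointer}}/M\bigr).
 \label{eq:pointer}
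\end{equation}
Substituting $z_b=(1-Z_b)/2$ shows that this gate is two-body. The construction is a variant of Kitaev's phase estimation \cite{kitaev} that omits the measurements revealing the sign. The pointers determine $\ell$ up to sign, which suffices to find $y$ and $\{\pm\lambda_i\}$ (Appendix~\ref{app:pointers}). Finally, one-body angles $0$ and $\pi/2$ write the binary digits of $A$ on $O(m^2L)$ spare output qubits. We take $\mathcal G$ to contain all one-body generators and all pointer--data pairs.

The readout reads $A$, estimates each pair $\{\pm\ell\}$ from its pointers by maximum likelihood, and computes the masks $b_i$. If the estimates are inconsistent, it sets all masks to zero. It then forms the bits
\begin{equation}
 s_i=b_i\cdot x_{\mathrm{data}}+|w_i| \bmod 2,
 \label{eq:readout}
\end{equation}
where $|w_i|$ is the number of ones among the pointers of $\lambda_i$. Its output $t_j$ is the number of ones among the $2r$ bits $s_i$ that belong to the optical mode $j$.

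\subsection{Families represented by a shared unitary}

A conditional Born machine with an unrestricted circuit, such as that of Kiss \textit{et al.} \cite{kiss}, maps the condition $c$ to a feature state $\ket{v(c)}\in\mathbb C^N$ and measures it. Any device acting on one copy of this state generates a family
\begin{equation}
 p(x\mid c)=\bra{v(c)}M_x\ket{v(c)},\qquad M_x\geq0,\quad\sum_{x=1}^{B}M_x=I.
 \label{eq:povm}
\end{equation}
After encoding, commuting gates attain this entire set.

\begin{corollary}
\label{cor:povm}
For all $N$, $B$, and $0<\epsilon\leq1/2$, there are an encoder of $\mathbb C^N$ into $O(N^2B^2\log^3(NB/\epsilon))$ qubits and a readout with the following property. For every feature map, every family of the form~\eqref{eq:povm} is reproduced within TVD $\epsilon$ at all conditions by one shared two-body IQP unitary. The readout and the sampling-and-ratio interface cost $\operatorname{poly}(N,B,1/\epsilon)$.
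\end{corollary}

\noindent To see this, apply Theorem~\ref{thm:main} with $k=1$ and $d=NB$. Identify the one-photon states with $\mathbb C^N\otimes\mathbb C^B$, and let $U$ extend the isometry $v\otimes e_1\mapsto\sum_x\sqrt{M_x}\,v\otimes e_x$. The readout returns the second index of the occupied mode, or a default value if $t$ does not describe one photon.

\section{Boson sampling without an encoder}
\label{sec:scatter}

The encoder lets us choose the optical input. If a random input is acceptable, the standard state $\ket0^{\otimes n}$ suffices. For $0<\mu<1$, scattershot boson sampling \cite{lund} is the distribution
\begin{equation}
 P_{U,\mu}(c,t)=(1-\mu^2)^d\mu^{2|c|}\,p_U(t\mid c),\qquad c,t\in\mathbb N^d,
 \label{eq:scatter}
\end{equation}
where the condition $c$ is a Fock state with $|c|$ photons.

We assign a pair of qubits to each input mode $j$ and to each output mode $i$, and write $\nu_j=Z_{j,1}+iZ_{j,2}$ and $\nu_i'=Z'_{i,1}+iZ'_{i,2}$. For $g,g'\in\mathbb C^d$, consider the two-body layer
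\begin{equation}
 D_{g,g'}=\exp\Biggl[\frac{i\mu}{1-\mu^2}\operatorname{Re}\sum_{i,j}g_i'U_{ij}g_j\,\nu_i'\nu_j
 +\frac{i\pi}4\sum_j\bigl(Z_{j,1}Z_{j,2}+Z'_{j,1}Z'_{j,2}\bigr)\Biggr].
 \label{eq:ising}
\end{equation}

\begin{theorem}
\label{thm:scatter}
Let $U\in\mathrm U(d)$ and $0<\mu<1$. Draw the entries of $g$ and $g'$ as independent standard complex Gaussians, and measure $H^{\otimes4d}D_{g,g'}H^{\otimes4d}\ket0^{\otimes4d}$. Report one photon in a mode if its pair of qubits reads $01$, and none otherwise. The resulting distribution, averaged over $g$ and $g'$, is within TVD $6d\mu^4$ of $P_{U,\mu}$.
\end{theorem}

\noindent Appendix~\ref{app:scatter} gives the proof. It uses the known equivalence between certain squeezed states and continuous-variable graph states \cite{menicucci}, and its only error comes from modes holding two or more photons. For $\mu^2=k/d$, the experiment has about $k$ photons and the error is at most $6k^2/d$.

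The problem $|\mathrm{GPE}|_\pm^2$ asks for $|\operatorname{Per}X|^2$ to within $\epsilon\,k!$, with probability $1-\delta$ over a $k\times k$ matrix $X$ of independent standard complex Gaussians, in time $\operatorname{poly}(k,1/\epsilon,1/\delta)$. Aaronson and Arkhipov showed that it is $\#\mathrm P$-hard under their permanent-of-Gaussians and permanent anti-concentration conjectures \cite[Conj.~1.5, Conj.~1.6, Thm.~1.7]{aa}.

\begin{corollary}
\label{cor:hard}
Suppose that a classical algorithm samples either of the following classes within any requested TVD $\epsilon'$, in time $\operatorname{poly}(n,1/\epsilon')$: (i) the machines of Theorem~\ref{thm:main}, at the input with one photon in each of the first $k$ modes, or (ii) two-body IQP circuits on $\ket0^{\otimes n}$. Then $|\mathrm{GPE}|_\pm^2$ is solvable in randomized polynomial time with an $\mathrm{NP}$ oracle. Under the two conjectures above, the polynomial hierarchy then collapses.
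\end{corollary}

\noindent Both parts are proved in Appendix~\ref{app:hard}. Neither assumes a conjecture about IQP amplitudes.

\section{Discussion}

Theorem~\ref{thm:main} shows that conservation of the $X$-basis distribution need not restrict the measurement that an IQP unitary performs on an encoded input. The conservation law still holds on the $n$ physical qubits, and the unitaries for different $U$ still commute. There is no contradiction, because the circuit does not return the state to the range of the encoder. It simulates an interferometer together with its detectors, and such simulations cannot simply be composed.

The result concerns representation and the estimation of the objective. It does not show that an optimizer finds the required angles. The interface gives the Pauli-$Z$ moments of the raw output at all angles, but we obtain moments of the decoded output only at the angles $\boldsymbol\theta(U)$. Training should therefore vary $U$ and compile it afterward. We assume noiseless gates and have not optimized the polynomial overheads, which are large. In Corollary~\ref{cor:povm}, the cost is polynomial in the dimension of the feature state, so it is efficient for unrestricted circuits only on logarithmically many qubits.

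Theorem~\ref{thm:scatter} has a much smaller overhead but two further restrictions. The photons must be dilute, and the condition is drawn rather than chosen. Postselecting a prescribed input with $k$ photons succeeds with probability at most $\mu^{2k}$. The encoder of Theorem~\ref{thm:main} removes both restrictions.

\section{Conclusions and outlook}

With a fixed encoder and an efficient readout, one shared two-body IQP unitary reproduces the photon statistics of any lossless interferometer, at a cost polynomial in the numbers of modes and photons and in the inverse error. The encoder is classically tractable for Fock inputs, yet sampling remains hard under the conjectures used for boson sampling. The same conjectures imply the hardness of ordinary two-body IQP sampling at inverse-polynomial error.

Two questions remain. The first is whether boson sampling with a prescribed input reduces to IQP sampling on $\ket0^{\otimes n}$, or whether input conditioning is a computational resource for this task. The second is whether a tractable encoder of the same kind exists for fermionic linear optics with non-Gaussian inputs.

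\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $\mathcal F\subset L^2(\mathbb R^m)$ be the space of at most $k$ photons, that is, of polynomials of degree at most $k$ multiplied by $e^{-|\xi|^2/2}$. It contains the range of $J$ and is invariant under orthogonal changes of variables. Put
\begin{equation}
 \Lambda=\sqrt{2k+m},\qquad\gamma=\Lambda m^{3/2}K^{-1/3},
\end{equation}
and let $K$ be the smallest power of two with $\gamma\leq c_0\epsilon^2$, for a sufficiently small absolute constant $c_0$. All implicit constants below are absolute. Then $M=\operatorname{poly}(d,k,1/\epsilon)$, and the circuit has $O(m^2L^3)$ qubits, as claimed. The angles are explicit, and the readout compares at most $M$ candidates per label, so both take polynomial time.

\subsection{Discretization}

Let $\Xi$ be the grid of possible values of $\xi(z)$, and write $\|G\|_\Xi^2=K^{-3m}\sum_{\xi\in\Xi}|G(\xi)|^2$. Each grid point comes from $M^{m^2}$ data strings, so $\|\psi_G\|=\|G\|_\Xi$. Fix $\Delta=Cm^{3/2}/K$, where $C\geq1$ is the absolute constant in Eq.~\eqref{eq:move} below, and let $\Omega_\Delta G(\xi)=\sup_{|e|\leq\Delta}|G(\xi+e)-G(\xi)|$. We show that every unit vector $G\in\mathcal F$ satisfies
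\begin{equation}
 \|\Omega_\Delta G\|_\Xi=O(\gamma),\qquad
 \|G\,\mathbf 1_{|\xi|>K^{1/3}}\|_\Xi=O(\gamma),\qquad
 \|G\|_\Xi=1+O(\gamma).
 \label{eq:grid}
\end{equation}

The operator $-\nabla^2+|\xi|^2$ equals twice the photon number plus $m$. A function $G'$ with at most $l$ photons therefore obeys
\begin{equation}
 \|\nabla G'\|_2^2+\||\xi|G'\|_2^2\leq(2l+m)\|G'\|_2^2 .
\end{equation}
Each derivative adds at most one photon. The tensor $G^{(j)}$ of derivatives of order $j$ thus has $\|G^{(j)}\|_2^2\leq\prod_{l<j}(\Lambda^2+2l)\leq\Lambda^{2j}j!$. Since $G$ is entire and $\Lambda\Delta\leq1/4$, its Taylor series gives
\begin{equation}
 \|\Omega_{2\Delta}G\|_2\leq\sum_{j\geq1}\frac{(2\Delta)^j}{j!}\|G^{(j)}\|_2\leq4\Lambda\Delta=O(\gamma).
\end{equation}

Attach to each $\xi\in\Xi$ the cell $\xi+[0,K^{-3})^m$, whose diameter is at most $\Delta$. For $x$ in this cell,
\[
 \Omega_\Delta G(\xi)\leq2\,\Omega_{2\Delta}G(x),\qquad |G(\xi)-G(x)|\leq\Omega_{2\Delta}G(x).
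\]
Squaring and integrating the first inequality gives the first bound in Eq.~\eqref{eq:grid}. By the second, the grid norm of $G$ on any set of points differs by $O(\gamma)$ from its $L^2$ norm on their cells. The region $|x|>K^{1/3}/2$ contains the cells with $|\xi|>K^{1/3}$ and every point outside all cells. On it, $G$ has norm at most $2K^{-1/3}\||x|G\|_2\leq2\gamma$. This gives the other two bounds, and the last one proves $|\|Ev\|-1|\leq\epsilon$.

\subsection{The permutations approximate the reflections}
\label{app:reflect}

We show that, for every unit vector $F\in\mathcal F$ and every mask $a$,
\begin{equation}
 \|\psi_F\circ\tau_a-\psi_{F\circ R_a}\|=O(\sqrt\gamma).
 \label{eq:intertwine}
\end{equation}
Call $z$ \emph{good} if $|\xi(z)|\leq K^{1/3}$ and $4K^{16/3}\leq T_i<M-4K^{16/3}$ for all $i$.

\emph{Good strings.} By Eq.~\eqref{eq:labels}, $\lambda$ is congruent modulo $M$ to the integer vector $\tilde\lambda=T+A\zeta-AA^Tu$, and
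\begin{equation}
 \frac{\tilde\lambda}{K^5}-O\xi
 =\frac{(A-K^2O)\xi}{K^2}+\frac{T-K^4u}{K^5}+\frac{(K^4I-AA^T)u}{K^5}.
 \label{eq:lambda}
\end{equation}
Here $\|A-K^2O\|\leq m$, and hence $\|K^4I-AA^T\|\leq3mK^2$. Also, $|T-K^4u|\leq\sqrt m\,K^4$ and $|u|\leq\sqrt m\,K^2$. For good $z$, the right-hand side of Eq.~\eqref{eq:lambda} therefore has norm at most $5m^{3/2}/K$, and $|\tilde\lambda|\leq2K^{16/3}$.

Use primes for the variables of $\tau_az$. If $a_i=1$, then $T_i'\equiv T_i-2\tilde\lambda_i$ modulo $M$. The right-hand side lies in $[0,M)$, so the two are equal. Consequently,
\[
 u'-u=-2\operatorname{diag}(a)\tilde\lambda/K^4+e_0,\qquad|e_0|\leq\sqrt m .
\]
Since $y$ is unchanged, $\zeta'\equiv\zeta+A^T(u'-u)$. Using Eq.~\eqref{eq:lambda} and the bound on $A-K^2O$,
\begin{equation}
 \frac{\zeta+A^T(u'-u)}{K^3}
 =\xi+\frac{A^T}{K^2}\Bigl(-2\operatorname{diag}(a)\frac{\tilde\lambda}{K^5}+\frac{e_0}K\Bigr)
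 =R_a\xi+e,\qquad|e|\leq\frac{Cm^{3/2}}K=\Delta.
 \label{eq:move}
\end{equation}
This vector has norm less than $K^3/2$, so no reduction modulo $M$ occurs and it equals $\xi(\tau_az)$. Put $G=F\circ R_a$. Since $R_a$ is an orthogonal involution, $F(\xi(\tau_az))=G(\xi+R_ae)$. On the good strings, the difference in Eq.~\eqref{eq:intertwine} thus has norm at most $\|\Omega_\Delta G\|_\Xi=O(\gamma)$.

\emph{Remaining strings.} The amplitude $\psi_G$ does not depend on $T$, and the condition on $T$ fails for a fraction $O(mK^{-2/3})=O(\gamma^2)$ of its values. By Eq.~\eqref{eq:grid}, $\psi_G$ has norm $O(\gamma)$ outside the good strings and $1+O(\gamma)$ on them. Hence $\psi_F\circ\tau_a$ also has norm $1+O(\gamma)$ on the good strings. Its total norm is $\|\psi_F\|=1+O(\gamma)$, so its norm outside them is $O(\sqrt\gamma)$. This proves Eq.~\eqref{eq:intertwine}.

\subsection{The circuit measures the permutations}
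\label{app:pointers}

\emph{Pointer states.} After the gate~\eqref{eq:pointer} and its final Hadamard gate, a pointer is in the state
\[
 \cos(\pi\omega\ell/M)\ket0+i\sin(\pi\omega\ell/M)\ket1 .
\]
Adding $M$ to $\ell$ multiplies this state by $(-1)^\omega$. Each $\omega$ is used an even number of times, so the joint state of the pointers of a label depends only on $\ell\bmod M$. Replacing $\ell$ by $-\ell$ multiplies the amplitude of their outcome $w$ by $(-1)^{|w|}$.

\emph{Decoding.} Suppose that $\ell'\not\equiv\pm\ell$, and put $\kappa_\pm=(\ell\pm\ell')/M$. Neither number is an integer, so there are $b,b'<L$ with $2^b\kappa_+\equiv2^{b'}\kappa_-\equiv1/2$ modulo one. Some $\omega\in\mathcal N$ places both $\omega\kappa_+$ and $\omega\kappa_-$ at distance at least $1/4$ from the integers: if neither $2^b$ nor $2^{b'}$ does, their sum does. For one pointer with this $\omega$, the outcome distributions $p$ and $p'$ under $\ell$ and $\ell'$ satisfy
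\begin{equation}
 \sum_{w\in\{0,1\}}\sqrt{p(w)p'(w)}=\max_\pm|\cos(\pi\omega\kappa_\pm)|\leq2^{-1/2}.
\end{equation}
This overlap is multiplicative over pointers, so for all pointers of the label it is at most $2^{-2L}=M^{-2}$. It bounds the probability, under $\ell$, that $\ell'$ has at least the likelihood of $\ell$. By a union bound, all pairs $\{\pm\ell\}$ are decoded correctly except with probability $3m^2/M$.

The pairs $\{\pm\ell\}$ and $\{\pm(\ell+1)\}$ determine $\ell$. Indeed, a different value $\ell'$ would satisfy $\ell'\equiv-\ell$ and $\ell'+1\equiv-\ell-1$, which is impossible for $M>2$. Correct decoding thus yields $y$ and all masks $b_i$.

\emph{The measured observables.} Omit the spare qubits, whose outcome is deterministic. Before the final Hadamard gates on the data, the circuit has applied the isometry $V\ket z=\ket z\ket{\pi_z}$, where $\ket{\pi_z}$ is the state of all pointers. By Eq.~\eqref{eq:readout}, the rest of the circuit and the readout measure the commuting involutions
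\begin{equation}
 S_a\ket{z,w}=(-1)^{\sum_ia_i|w_i|}\,\Bigl|z\oplus\bigoplus_{i:a_i=1}b_i(w),\,w\Bigr\rangle,
\end{equation}
with eigenvalues $(-1)^{a\cdot s}$. Here $b_i(w)$ is the mask computed from the pointer outcome $w$.

Define $V'$ by deleting from each $\ket{\pi_z}$ the outcomes that are decoded incorrectly. Then $\|V-V'\|^2\leq3m^2/M$. The strings $z$ and $\tau_az$ have the same pairs $\{\pm\ell\}$, and hence the same correctly decoded outcomes. Their pointer amplitudes differ by $(-1)^{\sum_ia_i|w_i|}$. Together with Eq.~\eqref{eq:masks}, this gives $S_aV'=V'\tau_a$, where $\tau_a\ket z=\ket{\tau_az}$. Therefore
\begin{equation}
 \|S_aV-V\tau_a\|\leq2\sqrt{3m^2/M}=O(\gamma).
 \label{eq:SV}
\end{equation}

\subsection{Completion of the proof}

\emph{Part (i).} Let $F=Jv$. Define the orthogonal projections
\[
 \Pi_s=2^{-m}\sum_a(-1)^{a\cdot s}S_a,\qquad
 P_sF=2^{-m}\sum_a(-1)^{a\cdot s}F\circ R_a .
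\]
The circuit produces $s$ with probability $\|\Pi_sV\psi_F\|^2/\|\psi_F\|^2$. By Eq.~\eqref{eq:covariance}, the photon parities of $J\hat Uv$ equal $s$ with probability $\|P_sF\|_2^2$. Parseval's identity, linearity of $F\mapsto\psi_F$, and Eqs.~\eqref{eq:intertwine} and \eqref{eq:SV} give
\begin{equation}
 \sum_s\|\Pi_sV\psi_F-V\psi_{P_sF}\|^2
 =2^{-m}\sum_a\|S_aV\psi_F-V\psi_{F\circ R_a}\|^2=O(\gamma).
\end{equation}
Since $P_sF\in\mathcal F$, Eq.~\eqref{eq:grid} gives $\|V\psi_{P_sF}\|=(1+O(\gamma))\|P_sF\|_2$, uniformly in $s$. The square roots of the two distributions are thus at Euclidean distance $O(\sqrt\gamma)$. This distance bounds their TVD, by the Cauchy--Schwarz inequality, and it is at most $\epsilon/2$ for small $c_0$.

It remains to pass from parities to counts. By Eq.~\eqref{eq:J}, counting photons in $J\hat Uv$ amounts to drawing $t\sim p_U(\cdot\mid v)$ and sending each photon independently to one of the $2r$ real modes of its optical mode. Two photons meet with probability at most $k(k-1)/(4r)\leq\epsilon/2$. Otherwise, $t_j$ is the number of odd real modes belonging to $j$, which is what the readout reports.\qed

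\emph{Part (ii).} The state $Jv$ is a matrix product state over the real modes with bond dimension at most $\chi(k+1)$, because within an optical mode the bond needs to carry, in addition, only the number of photons not yet placed. Restriction to the grid acts separately on each real mode. It gives a matrix product state in $\zeta$ with local dimension $M$, which can be sampled and evaluated in polynomial time \cite{nest}. To sample $z$, we draw $\zeta$, choose $\beta_2,\dots,\beta_m$ and $T$ uniformly, and solve for $\beta_1$. The remaining qubits are uniform, and amplitude ratios follow from Eq.~\eqref{eq:psi}. A quantum circuit prepares the matrix product state sequentially \cite{schoen}, puts the other registers in uniform superposition, subtracts $\beta_2+\dots+\beta_m$ from $\zeta$, and applies $H^{\otimes n}$.

A parity of the decoded counts equals $(-1)^{a\cdot s}$, where $a$ now contains all real modes of the chosen optical modes. Let $\psi=\psi_F/\|\psi_F\|$. By Eq.~\eqref{eq:SV},
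\begin{equation}
 \E(-1)^{a\cdot s}=\bra\psi V^\dagger S_aV\ket\psi
 =\E_{z\sim|\psi|^2}\Bigl[\frac{\psi(\tau_az)}{\psi(z)}\Bigr]+O(\gamma).
\end{equation}
The ratio has second moment at most one because $\tau_a$ is a permutation, as in Ref.~\cite{havlicek}. Averaging $O(\epsilon^{-2})$ samples therefore suffices.\qed

\emph{Part (iii).} We use the parity encoding familiar from measurement-based implementations of IQP circuits \cite{shepherd,hoban}. For each generator $Z_jZ_l$, add a qubit $jl$. Apply to the reference state the isometry $W$ that writes $z_j\oplus z_l$ on it, for all such pairs. Then
\[
 Z_{jl}W=WZ_jZ_l,\qquad \Bigl(X_j\prod_lX_{jl}\Bigr)W=WX_j .
\]
Every two-body generator can thus be replaced by a one-body generator. The original output bit $j$ is the sum modulo two of the new output bit $j$ and the bits $jl$. The map $W$ does not depend on $U$, consists of CNOT gates, and preserves the interface.\qed

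\section{Proofs of Theorem~\ref{thm:scatter} and Corollary~\ref{cor:hard}}

\subsection{Proof of Theorem~\ref{thm:scatter}}
\label{app:scatter}

\emph{Two scattershot experiments.} In the notation of Sec.~\ref{sec:rotations}, consider the unit vector
\begin{equation}
 \Psi(\alpha,\alpha')=(1-\mu^2)^d\sum_{p,q\in\mathbb N^d}(i\mu)^{|p|+|q|}\,h_{p,q}(\alpha)\,h_{p,q}(U^T\alpha').
 \label{eq:Psi}
\end{equation}
Counting photons in the circular modes gives $(p,q)$ on $\alpha$ and $(p',q')$ on $\alpha'$. The pairs $(p,p')$ and $(q,q')$ are independent, with laws $P_{U,\mu}$ and $P_{\bar U,\mu}$. Each individual count equals $l$ with probability $(1-\mu^2)\mu^{2l}$. This holds at the output as well, since the thermal state with these weights is a function of the total photon number and commutes with every interferometer.

Mehler's formula for the real Hermite functions states that, for complex $|\rho|<1$,
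\begin{equation}
 \sum_l\rho^lh_l(x)h_l(x')=\frac1{\sqrt{\pi(1-\rho^2)}}
 \exp\frac{4\rho xx'-(1+\rho^2)(x^2+x'^2)}{2(1-\rho^2)}.
\end{equation}
Its product over $2d$ real modes is the integral kernel of $\rho^{\hat N}$, where $\hat N$ is the photon number. Since $h_{p,q}(\alpha)=\overline{h_{p,q}(\bar\alpha)}$, the sum in Eq.~\eqref{eq:Psi} is this kernel at $\rho=i\mu$, evaluated at $U^T\alpha'$ and $\bar\alpha$. Hence
\begin{equation}
 \Psi(\alpha,\alpha')=\sqrt{\varrho(\alpha,\alpha')}\,
 \exp\Bigl[\frac{2i\mu}{1+\mu^2}\operatorname{Re}(\alpha'^TU\alpha)\Bigr],
 \label{eq:flat}
\end{equation}
where $\varrho$ is the density of $4d$ independent centered real Gaussians of variance $\sigma^2=(1+\mu^2)/[2(1-\mu^2)]$.

\emph{Reduction to qubits.} Identify the four basis states of a qubit pair with the eigenvalues $\nu=Z_1+iZ_2\in\{\pm1\pm i\}$. Put $\alpha_j=\sigma g_j\nu_j$ and $\alpha_j'=\sigma g_j'\nu_j'$. For each value of $(\nu,\nu')$, these variables have density $\varrho$. The map sending a wave function $\Phi$ to $\Phi/\sqrt\varrho$, regarded as a function of Gaussian $(g,g')$ and uniform $(\nu,\nu')$, is therefore an isometry. It intertwines each rotation $\alpha_j\mapsto i\alpha_j$ with the permutation $\nu_j\mapsto i\nu_j$, and likewise for the primed variables. By Eq.~\eqref{eq:flat}, it sends $\Psi$ to
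\begin{equation}
 \exp\Bigl[\frac{i\mu}{1-\mu^2}\operatorname{Re}\sum_{i,j}g_i'U_{ij}g_j\nu_i'\nu_j\Bigr].
 \label{eq:phase}
\end{equation}
At fixed $(g,g')$, this is the qubit state produced from $\ket+^{\otimes4d}$ by the first term of Eq.~\eqref{eq:ising}. Measuring the $2d$ permutations in this state, and averaging over $(g,g')$, thus gives exactly the joint law of the eigenvalues $i^{p_j-q_j}$ and $i^{p_j'-q_j'}$.

\emph{The measurement.} On one qubit pair, the permutation has the eigenfunction $\nu$ with eigenvalue $i$, the eigenfunction $\bar\nu$ with eigenvalue $-i$, and the eigenfunctions $1$ and $Z_1Z_2$ with real eigenvalues. The second term of Eq.~\eqref{eq:ising} preserves the span of the last two and gives
\[
 e^{i\pi Z_1Z_2/4}\,\nu=i\sqrt2\,Z_2,\qquad e^{i\pi Z_1Z_2/4}\,\bar\nu=\sqrt2\,Z_1 .
\]
After the Hadamard gates, the outcome $01$ therefore corresponds exactly to the eigenvalue $i$. The reported counts have the joint law of the indicators of $p_j-q_j\equiv1$ and $p_j'-q_j'\equiv1$ modulo four. The first indicator equals $p_j$ unless $p_j+q_j\geq2$, an event of probability
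\[
 1-(1-\mu^2)^2(1+2\mu^2)\leq3\mu^4 .
\]
The same holds for the primed counts, and a union bound over the $2d$ modes completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:hard}}
\label{app:hard}

\emph{Part (i).} The assumed sampler, followed by the readout, samples $p_U(\cdot\mid1^k0^{d-k})$ within TVD $2\epsilon$ in time $\operatorname{poly}(d,1/\epsilon)$, for every $U$. Aaronson and Arkhipov proved that such an algorithm places $|\mathrm{GPE}|_\pm^2$ in randomized polynomial time with an NP oracle \cite[Thm.~1.3]{aa}.\qed

\emph{Part (ii).} We follow their argument, with the input modes hidden as well as the output modes, as proposed by Lund \textit{et al.} \cite{lund}. As in Ref.~\cite{aa}, real numbers are rounded to polynomially many bits. We use their hiding lemma \cite[Lemma~5.8]{aa} in the following form. For $d\geq(k^5/\delta)\log^2(k/\delta)$, a randomized polynomial-time algorithm with an NP oracle takes a Gaussian $X$ and succeeds with probability $1-O(\delta)$. Conditioned on success, it outputs a Haar-random $d\times k$ isometry that contains $X/\sqrt d$ in a set of rows which is uniform and independent of the isometry.

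Complete this isometry at random to a Haar unitary and permute its columns uniformly. We obtain $U$ and a pair $(c,t)$ of binary strings of weight $k$, uniform and independent of $U$, that locate $X/\sqrt d$. With $\mu^2=k/d$,
\begin{equation}
 P_{U,\mu}(c,t)=w\,\frac{|\operatorname{Per}X|^2}{k!},\qquad
 w=\Bigl(1-\frac kd\Bigr)^d\frac{k^k\,k!}{d^{2k}} .
\end{equation}
For $d\geq2k^2$, we have $(1-k/d)^d\geq e^{-k-1/2}$ and $\binom dk\geq\frac34d^k/k!$. Since $k!\leq e\sqrt k\,(k/e)^k$,
\begin{equation}
 \binom dk^{-2}\leq10\sqrt k\,w .
 \label{eq:unit}
\end{equation}

Put $\eta=\epsilon\delta/(30\sqrt k)$, and choose a polynomial $d$ that satisfies the preceding conditions and $d\geq12k^2/\eta$. Theorem~\ref{thm:scatter} then has error at most $\eta/2$. Together with the assumed IQP sampler, it gives a classical polynomial-time algorithm, with input $U$, whose output law $Q$ is within TVD $\eta$ of $P_{U,\mu}$. By Eq.~\eqref{eq:unit} and Markov's inequality over $(c,t)$, with probability at least $1-2\delta$,
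\[
 |Q(c,t)-P_{U,\mu}(c,t)|\leq\frac{20\eta\sqrt k\,w}\delta,\qquad Q(c,t)\leq\frac{10\sqrt k\,w}\delta .
\]
Stockmeyer's algorithm \cite{stockmeyer} uses an NP oracle to estimate $Q(c,t)$ within relative error $\eta$, with probability $1-\delta$, in polynomial time. The estimate is within $30\eta\sqrt k\,w/\delta=\epsilon w$ of $P_{U,\mu}(c,t)$. Multiplying by $k!/w$ gives $|\operatorname{Per}X|^2$ within $\epsilon\,k!$. The total failure probability is $O(\delta)$, and rescaling $\delta$ solves $|\mathrm{GPE}|_\pm^2$.

Under the two conjectures, either part gives $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses by Toda's theorem \cite{toda}.\qed

\begin{thebibliography}{99}
\bibitem{shepherd} D. Shepherd and M. J. Bremner, Temporally unstructured quantum computation, Proc. R. Soc. A \textbf{465}, 1413 (2009).
\bibitem{bjs} M. J. Bremner, R. Jozsa, and D. J. Shepherd, Classical simulation of commuting quantum computations implies collapse of the polynomial hierarchy, Proc. R. Soc. A \textbf{467}, 459 (2011).
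\bibitem{recio} E. Recio-Armengol, S. Ahmed, and J. Bowles, Train on classical, deploy on quantum: scaling generative quantum machine learning to a thousand qubits, arXiv:2503.02934.
\bibitem{aa} S. Aaronson and A. Arkhipov, The computational complexity of linear optics, Theory Comput. \textbf{9}, 143 (2013).
\bibitem{bsbm} A. Kurkin, U. Chabaud, Z. Kolarovszki, B. Bak\'o, Z. Zimbor\'as, and V. Dunjko, Universality of classically trainable, quantum-deployed boson-sampling generative models, arXiv:2603.11014.
\bibitem{bms} M. J. Bremner, A. Montanaro, and D. J. Shepherd, Average-case complexity versus approximate simulation of commuting quantum computations, Phys. Rev. Lett. \textbf{117}, 080501 (2016).
\bibitem{source} O. Ball\'o-Gimbernat, E. Tolotti, L. Domingo, F. Vilari\~no, and A. Garriga, Classical training of conditional instantaneous quantum polynomial-time Born machines, arXiv:2611.05483.
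\bibitem{nest} M. Van den Nest, Simulating quantum computers with probabilistic methods, Quantum Inf. Comput. \textbf{11}, 784 (2011).
\bibitem{havlicek} V. Havl\'i\v{c}ek, Amplitude ratios and neural network quantum states, Quantum \textbf{7}, 938 (2023).
\bibitem{hidden} A. Kurkin, K. Shen, S. Pielawa, H. Wang, and V. Dunjko, Note on the universality of parameterized IQP circuits with hidden units for generating probability distributions, arXiv:2504.05997.
\bibitem{peropadre} B. Peropadre, A. Aspuru-Guzik, and J. J. Garc\'ia-Ripoll, Equivalence between spin Hamiltonians and boson sampling, Phys. Rev. A \textbf{95}, 032327 (2017).
\bibitem{oh} C. Oh, Logarithmic-depth quantum simulation of boson sampling, arXiv:2609.18907.
\bibitem{nsy} B. Nehoran, J. Slote, and H. Yuen, All unitaries have constant depth quantum circuits, arXiv:2609.40351.
\bibitem{ffg} B. Fefferman, M. Foss-Feig, and A. V. Gorshkov, Exact sampling hardness of Ising spin models, Phys. Rev. A \textbf{96}, 032324 (2017).
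\bibitem{park} C.-Y. Park, P. A. M. Casares, J. M. Arrazola, and J. Huh, The hardness of quantum spin dynamics, arXiv:2312.07658.
\bibitem{lund} A. P. Lund, A. Laing, S. Rahimi-Keshari, T. Rudolph, J. L. O'Brien, and T. C. Ralph, Boson sampling from a Gaussian state, Phys. Rev. Lett. \textbf{113}, 100502 (2014).
\bibitem{kitaev} A. Yu. Kitaev, Quantum measurements and the Abelian stabilizer problem, arXiv:quant-ph/9511026.
\bibitem{kiss} O. Kiss, M. Grossi, E. Kajomovitz, and S. Vallecorsa, Conditional Born machine for Monte Carlo event generation, Phys. Rev. A \textbf{106}, 022612 (2022).
\bibitem{menicucci} N. C. Menicucci, S. T. Flammia, and P. van Loock, Graphical calculus for Gaussian pure states, Phys. Rev. A \textbf{83}, 042335 (2011).
\bibitem{schoen} C. Sch\"on, E. Solano, F. Verstraete, J. I. Cirac, and M. M. Wolf, Sequential generation of entangled multiqubit states, Phys. Rev. Lett. \textbf{95}, 110503 (2005).
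\bibitem{hoban} M. J. Hoban, J. J. Wallman, H. Anwar, N. Usher, R. Raussendorf, and D. E. Browne, Measurement-based classical computation, Phys. Rev. Lett. \textbf{112}, 140505 (2014).
\bibitem{stockmeyer} L. Stockmeyer, On approximation algorithms for \#P, SIAM J. Comput. \textbf{14}, 849 (1985).
\bibitem{toda} S. Toda, PP is as hard as the polynomial-time hierarchy, SIAM J. Comput. \textbf{20}, 865 (1991).
\end{thebibliography}

\end{document}
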